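\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calD}{\mathcal{D}}
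\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}

\title{Bounded Iterates Imply Ergodic Primal-Dual Gap Rates\\for Splitting Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study splitting methods with constant coefficients for
\[
    \min_x f(x)+g(x)+h(Ax)
\]
that evaluate the gradient of $f$ and the proximal maps of $g$ and $h^*$ once per iteration. We prove that if such a method has bounded iterates on every convex problem in Hilbert space with a saddle point, then its tail averages and its linearly weighted averages have an $O(1/K)$ primal-dual gap. The constant is dimension-free and the order is exact. No Lyapunov function, metric, or stepsize condition is assumed, so the gap rate holds on the entire convergence region of every such method, whether or not that region is known. A second theorem derives an $o(1/\sqrt K)$ last-iterate KKT residual from two qualitative properties: asymptotic regularity, and tolerance of a small over-relaxation on quadratic problems. It applies to AFBA/PDDY and Chambolle--Pock in their enlarged parameter ranges. A counterexample shows that the over-relaxation hypothesis cannot be dropped.
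\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper concerns the convex problem
\begin{equation}\label{eq:problem}
    \min_x\ f(x)+g(x)+h(Ax),
\end{equation}
in which $f$ has an $L$-Lipschitz gradient, $g$ and $h$ are proper and closed, and $A$ is linear and bounded. The associated Lagrangian is
\[
    \calL(x,s):=f(x)+g(x)+\ip{Ax}{s}-h^*(s).
\]
Splitting methods for \eqref{eq:problem} include Chambolle--Pock~\cite{CP11}, Condat--V\~u~\cite{Condat,Vu}, PAPC~\cite{DST}, PD3O~\cite{Yan}, AFBA/PDDY~\cite{LP,SCMR}, and their relaxed and inertial variants.

For each of these methods, convergence of the iterates and the $O(1/K)$ rate of the ergodic gap have been separate theorems, often with different hypotheses. The rates in~\cite{CP16,DST,Yan} require a primal stepsize $\tau\le1/L$, although the iterates can converge up to $\tau<2/L$. Dai and Yan~\cite{DY} removed this discrepancy for four algorithms. For each one they derive a one-step gap inequality and show that its remainder is dominated by the decrease of a Lyapunov function. Both ingredients have to be found again whenever the algorithm changes or its convergence region is enlarged, as it was in~\cite{YanLi,BUG,Upadhyaya}. Their result raises a general question: can a splitting method converge for some stepsizes and fail to have an $O(1/K)$ ergodic gap there?

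We show that, for tail averages and linearly weighted averages, it cannot. Even convergence is more than is needed. The idea is that a large gap means that some subgradient inequalities along the trajectory hold with room to spare. We take a direct sum of time shifts of the trajectory, which makes this room available at every iteration. We then add one coordinate that moves \emph{away} from the solution at constant speed. The result is still an exact trajectory of the method on a convex problem. Room of size $\calE$ over $K$ iterations lets the new coordinate travel a distance of order $\sqrt{K\calE}$, so boundedness forces $\calE=O(1/K)$.

Our results are the following.
\begin{enumerate}
    \item Theorem~\ref{thm:gap} shows that boundedness of the iterates on all solvable problems implies an $O(1/K)$ gap for tail averages. The same rate follows for linearly weighted averages, and $O(\log K/K)$ for uniform averages. The theorem also holds within the subclasses $f\equiv0$ and $g\equiv0$, where convergence regions can be larger.

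    \item Theorem~\ref{thm:last} shows that an asymptotically regular method which tolerates a small over-relaxation has an $o(1/\sqrt K)$ last-iterate KKT residual, and an $O(1/K)$ gap for uniform averages. The iteration need not be nonexpansive.

    \item We obtain last-iterate rates for AFBA/PDDY in the region of~\cite{DY}, and for Chambolle--Pock with every positive extrapolation parameter in the regions of~\cite{BUG,Upadhyaya}. We also exhibit an asymptotically regular method whose worst-case last-iterate residual is at least of order $K^{-1/4}$.
\end{enumerate}

The closest general results start from a quantitative hypothesis. Rates for averaged iterations are classical~\cite{DavisYin}. For methods written as a linear system in feedback with subdifferentials, a semidefinite program can search for a Lyapunov inequality of a prescribed form, and a rate follows if one is found~\cite{LRP,UBTG}; see also~\cite{MBG}. Grimmer and Wang~\cite{GW} turn a known objective rate in unconstrained minimization into a primal-dual gap bound. On the converse side, Kharitenko and Scherer~\cite{KS} prove that a uniform finite $\ell^2$ gain in all dimensions implies the existence of a Zames--Falb multiplier~\cite{ZF}. Pasechnyuk-Vilensky and Tak\'a\v c~\cite{PT} characterize linear rates for one smooth strongly convex function by spectral measures. Problem~\eqref{eq:problem} offers neither a finite gain nor a linear rate.

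We borrow the superposition of time shifts and the duality between multipliers and trajectories from~\cite{KS}. We also use convex interpolation as in~\cite{THG}, the ergodic residuals of~\cite{MS}, and the homotopy argument of~\cite{MR}.

Section~\ref{sec:setup} defines the class of methods. Sections~\ref{sec:gap} and~\ref{sec:last} prove the two theorems. Section~\ref{sec:verification} applies them to specific algorithms, Section~\ref{sec:counterexample} gives the counterexample, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem setup and notation}\label{sec:setup}

A \emph{problem} consists of real Hilbert spaces $X,Y$, a linear map $A:X\to Y$, and convex functions $f,g,h$ as in \eqref{eq:problem}. By rescaling, we assume $L=1$ and $\norm A\le1$. We consider three \emph{classes}: all problems, those with $f\equiv0$, and those with $g\equiv0$. Test pairs $(x,s)$ always lie in $\operatorname{dom}g\times\operatorname{dom}h^*$, and $\iota_V$ is the indicator function of $V$.

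We use three standard facts~\cite{BC}. First, $f$ is convex with a $1$-Lipschitz gradient exactly when $f^*-\frac12\norm\cdot^2$ is proper, closed, and convex, and then $\nabla f$ is the proximal map of that function. Second, every nonempty cyclically monotone set lies in the graph of the subdifferential of a proper closed convex function. Third, the closure of the range of a maximal monotone operator is convex.

For $v=(v_1,v_2,v_3)=(x,s,p)\in X\times Y\times X$, put
\[
    \varphi_1:=g,\qquad \varphi_2:=h^*,\qquad \varphi_3:=f^*-\tfrac12\norm\cdot^2,\qquad
    \varphi(v):=\sum_i\varphi_i(v_i),
\]
\[
    Jv:=(A^\top s+p,\ -Ax,\ p-x),\qquad \calT:=\partial\varphi+J .
\]
Thus the $\varphi_i$ are arbitrary proper closed convex functions, and $f\equiv0$ means $\varphi_3=\iota_{\{0\}}$. The operator $\calT$ is maximal monotone. Its zeros are the triples $v^\star=(x^\star,s^\star,\nabla f(x^\star))$ with $(x^\star,s^\star)$ a saddle point. The problem is \emph{solvable} if such a zero exists.

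A \emph{polynomial operator} is a map between finite products of copies of $X$ and $Y$ whose blocks are fixed real linear combinations of products of $I$, $A$, and $A^\top$. Its \emph{symbol} is the matrix obtained for $X=Y=\R$ and $A=\sigma\in[-1,1]$. The operator is a restriction of its symbol evaluated at the self-adjoint contraction $\bigl(\begin{smallmatrix}0&A^\top\\A&0\end{smallmatrix}\bigr)$. By the spectral theorem, norm bounds and Hermitian inequalities that hold for all $\sigma$ therefore hold for all $A$.

\begin{definition}\label{def:method}
A \emph{splitting method} is an iteration
\begin{equation}\label{eq:method}
    q^k=Uw^k-Dv^k\in\partial\varphi(v^k),\qquad w^{k+1}=Fw^k+Bv^k,
\end{equation}
with polynomial operators $F,B,U,D$ such that:
\begin{enumerate}[label=(M\arabic*)]
    \item the diagonal blocks of $D$ are $\tau^{-1}I,\eta^{-1}I,I$ with $\tau,\eta>0$, and $D$ is block triangular for some ordering of the three blocks;
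    \item the symbol $F(\sigma)$ has spectral radius less than one for $|\sigma|\le1$;
    \item $D-U(I-F)^{-1}B=J$.
\end{enumerate}
A sequence $(w^k,v^k,q^k)$ satisfying \eqref{eq:method} is a \emph{run}. We write $v^k=(x^k,s^k,p^k)$ and $w^{k+1}=Tw^k$.
\end{definition}

This is a version of the representation in~\cite{UBTG} that includes $A$. The state $w^k$ may store any fixed number of vectors. Condition (M1) says that $x^k,s^k,p^k$ are computed by one call each to $\prox_{\tau g}$, $\prox_{\eta h^*}$, and $\nabla f$. Condition (M2) says that the state forgets its initial value when these three outputs are held fixed. Condition (M3) makes the fixed points correspond to the zeros of $\calT$. When $f\equiv0$, we have $p^k=0$ and may ignore the third block.

Throughout, $C$ denotes a constant that depends only on the method and the class, and may change from line to line. By (M1), $v^k$ and $q^k$ are uniquely determined $C$-Lipschitz functions of $w^k$. By (M2) and compactness, $\norm{F^k}\le C\varrho^k$ for some $\varrho<1$. By (M3), the KKT residual satisfies
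\begin{equation}\label{eq:residual}
    r^k:=q^k+Jv^k=U(I-F)^{-1}(w^k-w^{k+1}),\qquad r^k\in\calT v^k .
\end{equation}

The linear equations in \eqref{eq:method} have two simple families of solutions. For any $v^\circ$, there is the \emph{constant solution} $(w^\circ,v^\circ,-Jv^\circ)$, where $w^\circ:=(I-F)^{-1}Bv^\circ$. For a zero $v^\star$ we denote it by $(w^\star,v^\star,q^\star)$. For any $v'$, there is the \emph{drift solution}
\begin{equation}\label{eq:drift}
    v^k=kv',\qquad w^k=k(I-F)^{-1}Bv'-(I-F)^{-2}Bv',\qquad q^k=-kJv'-Sv',
\end{equation}
where $S:=U(I-F)^{-2}B$.

Runs can be combined in three ways. Subtracting a constant solution gives a run for $\varphi(\cdot+v^\circ)+\ip{Jv^\circ}{\cdot}$; we call this \emph{centering} at $v^\circ$. Multiplying by $c>0$ gives a run for $c^2\varphi(\cdot/c)$. A direct sum of runs is a run for the direct sum of the problems.

\section{Abstract stability-to-gap theorem}\label{sec:gap}

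A method is \emph{stable} on a class if $(w^k)$ is bounded for every run on every solvable problem in that class. In particular, a method that always converges weakly is stable.

\begin{theorem}[Stability-to-gap transfer]\label{thm:gap}
Let a splitting method be stable on one of the three classes. Consider a run on a solvable problem in that class, and put $R:=\norm{w^0-w^\star}$. For $1\le N\le n$, let $(\bar x,\bar s)$ be the average of $(x^k,s^k)$ over $n\le k<n+N$. Then, for every test pair,
\begin{equation}\label{eq:main}
    \calL(\bar x,s)-\calL(x,\bar s)\le\frac{\Theta(x,s)}{N},\qquad
    \Theta(x,s):=CR\,\bigl(R+\norm{x-x^\star}+\norm{s-s^\star}\bigr).
\end{equation}
For every stable method, the order $1/N$ at $n=N$ cannot be improved.
\end{theorem}

We need three lemmas.

\begin{lemma}\label{lem:uniform}
If the method is stable on a class, then on every solvable problem in that class
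\[
    \norm{w^k-w^\star}+\norm{v^k-v^\star}+\norm{q^k-q^\star}\le C\norm{w^0-w^\star},\qquad k\ge0 .
\]
\end{lemma}

\begin{proof}
It suffices to bound the first term. Suppose that no constant works. After centering at a zero and scaling, there are runs $(w_j^k)_k$, $j\ge1$, with $\norm{w_j^0}\le2^{-j}$ and $\sup_k\norm{w_j^k}\ge j$, for functions that are nonnegative and vanish at the origin. The Hilbert direct sum of these problems has proper closed convex functions, lies in the same class, and has the zero $v^\star=0$. Its proximal maps act componentwise. The run starting from $(w_j^0)_j$ is therefore unbounded, a contradiction.
\end{proof}

For a run, define the Bregman distances
\[
    \calD_i(k,l):=\varphi_i(v_i^k)+\varphi_i^*(q_i^l)-\ip{q_i^l}{v_i^k}\ge0 .
\]
Let $W$ be a window of $N$ consecutive indices. A bar, or the letter $W$ in place of an index, denotes the average over $W$. Put
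\begin{equation}\label{eq:E}
    \calE_i:=\calD_i(W,W)=\frac1N\sum_{k\in W}\ip{q_i^k-\bar q_i}{v_i^k-\bar v_i},\qquad \calE:=\sum_i\calE_i .
\end{equation}

\begin{lemma}\label{lem:gap}
For every run, window, and test pair,
\[
    \calL(\bar x,s)-\calL(x,\bar s)\le\calE+\ip{\bar r_1}{\bar x-x}+\ip{\bar r_2}{\bar s-s}+\tfrac12\norm{\bar r_3}^2 .
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\varphi_i(\bar v_i)+\varphi_i^*(\bar q_i)\le\calE_i+\ip{\bar q_i}{\bar v_i}$. Hence
\[
    g(\bar x)-g(x)\le\calE_1+\ip{\bar q_1}{\bar x-x},\qquad
    h^*(\bar s)-h^*(s)\le\calE_2+\ip{\bar q_2}{\bar s-s}.
\]
The function $f$ is the infimal convolution of $\varphi_3^*$ and $\frac12\norm\cdot^2$, and $\bar x-\bar q_3=\bar p-\bar r_3$. Thus
\[
    f(\bar x)\le\varphi_3^*(\bar q_3)+\tfrac12\norm{\bar p-\bar r_3}^2,\qquad
    f(x)\ge\ip{\bar p}{x}-\varphi_3(\bar p)-\tfrac12\norm{\bar p}^2,
\]
so $f(\bar x)-f(x)\le\calE_3+\ip{\bar p}{\bar x-x}+\frac12\norm{\bar r_3}^2$. Add the three estimates to the identity
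$\ip{A\bar x}{s}-\ip{Ax}{\bar s}=\ip{A^\top\bar s}{\bar x-x}-\ip{A\bar x}{\bar s-s}$.
\end{proof}

For a horizon $m$, define the \emph{slack} of a run in block $i$ as
\[
    \min_{0\le k\le m}\varphi_i(v_i^k)+\min_{0\le l\le m}\varphi_i^*(q_i^l).
\]
The slack of a finite direct sum is at least the sum of the slacks. The next lemma shows that nonnegative slack lets us place a solution at the origin.

\begin{lemma}\label{lem:interp}
If the slack in block $i$ is nonnegative, there is a finite continuous convex function $\hat\varphi_i$ with $0\in\partial\hat\varphi_i(0)$ and $q_i^k\in\partial\hat\varphi_i(v_i^k)$ for $0\le k\le m$.
\end{lemma}

\begin{proof}
Let $\hat\varphi_i$ be the maximum of the constant $\min_{k\le m}\varphi_i(v_i^k)$ and the affine functions $\ip{q_i^l}{\cdot}-\varphi_i^*(q_i^l)$, $l\le m$. At $v_i^k$ the maximum is attained by the affine function with $l=k$. At the origin it is attained by the constant.
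\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We may assume $R>0$. Let $W=\{n,\dots,n+N-1\}$. By \eqref{eq:residual}, \eqref{eq:E}, and Lemma~\ref{lem:uniform},
\[
    \norm{\bar r}\le CR/N,\qquad \calE\le CR^2 .
\]
By Lemma~\ref{lem:gap}, it suffices to prove $\calE\le CR^2/N$, and we may assume that $N$ exceeds any given constant. Take the horizon $m:=\lfloor N/3\rfloor$. We construct three runs and add them.

\smallskip
\noindent\emph{Step 1: time shifts turn $\calE$ into slack.}
Let $v^\circ:=\bar v$. In the class $g\equiv0$, let instead $v^\circ:=\bar v-(0,0,\bar r_1)$, so that $(Jv^\circ)_1=-\bar q_1=0$. In all three cases, centering at $v^\circ$ preserves the class. With $q^\circ:=-Jv^\circ$, we have $\norm{v^\circ-\bar v}+\norm{q^\circ-\bar q}\le CR/N$. The centered functions $\psi_i$ therefore satisfy, for all $k,l\ge0$ and a constant $C_1$,
\begin{align}
    \psi_i(v_i^k-v_i^\circ)+\psi_i^*(q_i^l-q_i^\circ)
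    &=\calD_i(k,l)+\ip{q_i^l-q_i^\circ}{v_i^k-v_i^\circ}\notag\\
    &\ge\calD_i(k,l)+\ip{q_i^l-\bar q_i}{v_i^k-\bar v_i}-C_1R^2/N\notag\\
    &=\calD_i(k,W)+\calD_i(W,l)-\calE_i-C_1R^2/N. \label{eq:centered}
\end{align}
Form the direct sum of the $N+m$ centered runs started at the times $t=n-m,\dots,n+N-1$, each multiplied by $(N+m)^{-1/2}$. Its initial state has norm at most $CR$. Its function values and conjugate values at time $k$ are the averages over $t$ of those of the centered run at time $t+k$.

For each $0\le k\le m$, the indices $t+k$ cover $W$. Since $\calD_i\ge0$, the averages over $t$ of $\calD_i(t+k,W)$ and of $\calD_i(W,t+k)$ are both at least $\frac N{N+m}\calE_i\ge\frac34\calE_i$. By \eqref{eq:centered}, the slack in block $i$ is at least
\[
    b_i:=\tfrac12\calE_i-C_1R^2/N .
\]
In the class $g\equiv0$, block $1$ has $\calE_1=0$ and zero slack, and we reset $b_1:=0$. In the class $f\equiv0$, we likewise reset $b_3:=0$. In all cases $|b_i|\le CR^2$.

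\smallskip
\noindent\emph{Step 2: a constant run moves all slack to the second block.}
Take $X=Y=\R$, $A=1$, and the constant solution with $v=(x_0,s_0,p_0)$, where
\[
    x_0:=\sqrt{R^2+8|b_3|},\qquad
    p_0:=\frac{-2b_3}{x_0+\sqrt{x_0^2+4b_3}},\qquad
    s_0:=\frac{b_1}{x_0}-p_0 .
\]
Then $x_0p_0-p_0^2=-b_3$, $p_0^2\le|b_3|/2$, and the state has norm at most $CR$. Here $q=(-s_0-p_0,\ x_0,\ x_0-p_0)$. This is a run for linear functions, and its slacks $q_iv_i$ are
\[
    -b_1,\qquad b_1+b_3-p_0^2,\qquad -b_3 .
\]
Its direct sum with the run of Step~1 has slacks at least $0$, $b$, $0$, where
\begin{equation}\label{eq:b}
    b:=b_1+b_2+b_3-\tfrac12|b_3|\ge\tfrac14\calE-4C_1R^2/N .
\end{equation}
If $b\le0$, we are done. Assume $b>0$.

\smallskip
\noindent\emph{Step 3: a drift run spends the slack.}
Take $X=Y=\R$, $A=0$, and $v'=(0,\xi,0)$ in \eqref{eq:drift}. When $A=0$, polynomial operators do not couple $X$ and $Y$. Hence
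\[
    v^k=(0,k\xi,0),\qquad q^k=(0,-S_{22}(0)\xi,0).
\]
We have $S_{22}(0)>0$. Otherwise, for $\xi=1$, this would be an unbounded run on the solvable problem with $f=g=0$ and $h^*=-S_{22}(0)|\cdot|$. Regarded as a run for linear functions, it has slacks $0$, $-S_{22}(0)m\xi^2$, $0$. Choose $\xi$ with $S_{22}(0)m\xi^2=b$.

\smallskip
\noindent\emph{Step 4: stability bounds the drift.}
The direct sum of the three runs has nonnegative slack in every block. By Lemma~\ref{lem:interp}, up to time $m$ it is a run on a problem with the zero $v^\star=0$. This problem can be chosen in the given class. Indeed, in the class $g\equiv0$ all three runs have $q_1^k=0$, and we take $\hat\varphi_1=0$. In the class $f\equiv0$ all three have $v_3^k=0$, and we take $\hat\varphi_3=\iota_{\{0\}}$.

The initial state has squared norm at most $C(R^2+\xi^2)$, and one coordinate of the output at time $m$ equals $m\xi$. Lemma~\ref{lem:uniform} gives
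\[
    m^2\xi^2\le C(R^2+\xi^2).
\]
For large $N$ this implies $m^2\xi^2\le CR^2$, and so $b\le CR^2/m$. Now \eqref{eq:b} yields $\calE\le CR^2/N$, which proves \eqref{eq:main}.

\smallskip
\noindent\emph{Sharpness.}
Add the constant solution with $v=(0,1,0)$ to the drift solution of Step~3 with $\xi=-1/(4N)$. Up to time $2N$, this is a run for $f=g=0$, $A=0$, and $h^*=S_{22}(0)|\cdot|/(4N)$, with $s^k\ge1/2$ and $R\le C$. For $n=N$, its gap at the saddle point $(0,0)$ is $h^*(\bar s)\ge S_{22}(0)/(8N)$.
\end{proof}

\begin{corollary}\label{cor:weights}
Under the hypotheses of Theorem~\ref{thm:gap}, the weighted averages
\[
    (\tilde x^K,\tilde s^K):=\frac2{K(K+1)}\sum_{k=1}^Kk\,(x^k,s^k)
\]
satisfy $\calL(\tilde x^K,s)-\calL(x,\tilde s^K)\le6\,\Theta(x,s)/K$. The uniform averages over $1\le k\le K$ have gap at most $(1+\log_2(K+1))\,\Theta(x,s)/K$.
\end{corollary}

\begin{proof}
The set $\{n,\dots,K\}$ splits into at most $1+\log_2\frac{K+1}n$ windows covered by Theorem~\ref{thm:gap}. The gap is convex in the averaged pair, so the average over this set has gap at most $(1+\log_2\frac{K+1}n)\Theta/(K+1-n)$. The case $n=1$ is the second claim. For the first, combine these averages with weights proportional to $K+1-n$, and use $\sum_{n=1}^K(1+\log_2\frac{K+1}n)\le3(K+1)$.
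\end{proof}

\begin{remark}\label{rem:finite}
Infinite dimension is used only in Lemma~\ref{lem:uniform}. If its conclusion holds on finite-dimensional problems, with a constant independent of the problem, then \eqref{eq:main} holds on finite-dimensional problems by the same proof.
\end{remark}

\section{Last-iterate theorem}\label{sec:last}

A stable method may oscillate forever, as gradient descent does at $\tau=2/L$. A rate for the last iterate therefore needs stronger hypotheses. In this section the class is that of all problems, or that with $f\equiv0$. In the latter case, set $v_3=0$ and omit the third block throughout.

\begin{definition}
A method is \emph{asymptotically regular} if $w^{k+1}-w^k\to0$ for every run on every problem with $0\in\overline{\ran}\,\calT$. It \emph{tolerates over-relaxation} if, for some $\lambda>1$, the map $I+\lambda(T-I)$ has bounded orbits on every finite-dimensional quadratic problem. Here a problem is quadratic if each $\varphi_i$ is a convex quadratic form plus the indicator of a subspace.
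\end{definition}

Asymptotic regularity asks the steps to vanish whenever \eqref{eq:residual} allows it, including on problems that have only approximate solutions. It is a familiar property of averaged maps~\cite{BBR}.

\begin{theorem}[Last-iterate rates]\label{thm:last}
Let a splitting method be asymptotically regular and tolerate over-relaxation. Then:
\begin{enumerate}[label=\textup{(\alph*)}]
    \item On every problem, $\norm{w^{k+1}-w^k}\le C\norm{w^{l+1}-w^l}$ for all $l\le k$.
    \item On every solvable problem, with $R:=\norm{w^0-w^\star}$,
    \[
        \sup_k\norm{w^k-w^\star}^2+\sum_{k\ge0}\norm{w^{k+1}-w^k}^2\le CR^2,\qquad
        \operatorname{dist}(0,\calT v^K)\le\frac{CR}{\sqrt{K+1}},
    \]
    and $\operatorname{dist}(0,\calT v^K)=o(1/\sqrt K)$.
    \item On every solvable problem, \eqref{eq:main} holds for the uniform averages over $0\le k<N$.
\end{enumerate}
\end{theorem}

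The proof passes through a frequency inequality. Let $z$ act on two-sided sequences as the forward shift, and let $\Delta:=1-z^{-1}$. The transfer function of the method is
\[
    G(z):=D-U(zI-F)^{-1}B,\qquad G(1)=J,\quad G'(1)=S .
\]
It acts on sequences as a causal convolution with a geometrically decaying kernel. A \emph{multiplier} in the sense of Zames and Falb is $M=\operatorname{diag}(M_1,M_2,M_3)$ with
\[
    M_i(z)=a+\sum_{j\ne0}c_{ij}(1-z^j),\qquad a\ge0,\quad c_{ij}\ge0,
\]
where the sums are finite. For $v\in\C^3$, with bars now denoting complex conjugation, put
\[
    n_i:=\bar v_i\,(G(z,\sigma)v)_i,\qquad \Pi_M:=\re\sum_i\overline{M_i(z)}\,n_i .
\]
The inequality we need is
\begin{equation}\label{eq:freq}
    a=1,\qquad \Pi_M\ge\varepsilon\bigl(|1-z|^2|v|^2+|v_3|^2\bigr)
    \quad\text{for all }|z|=1,\ |\sigma|\le1,\ v\in\C^3,
\end{equation}
for some $\varepsilon>0$. Theorem~\ref{thm:last} follows from the next two propositions.

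\begin{proposition}\label{prop:rates}
If \eqref{eq:freq} holds, then \textup{(a)--(c)} hold. Moreover, the method is asymptotically regular and tolerates over-relaxation.
\end{proposition}

\begin{proposition}\label{prop:multiplier}
Under the hypotheses of Theorem~\ref{thm:last}, some multiplier satisfies \eqref{eq:freq}.
\end{proposition}

\subsection{From the frequency inequality to the rates}

Assume \eqref{eq:freq}. Norms and inner products of sequences are those of $\ell^2(\mathbb Z)$ unless indicated. For $u\in\ell^2$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
    \ip{Gu}{Mu}\ge\varepsilon\bigl(\norm{\Delta u}^2+\norm{u_3}^2\bigr),\qquad
    \ip u{Mu}\ge\norm u^2,\qquad
    \norm{Mu-u}\le c_0\norm{\Delta u},
\end{equation}
with $c_0:=\sum_{i,j}|j|c_{ij}$. Suppose that $u,q\in\ell^2$ and $q^k\in\partial\psi(u^k)$, where $\psi=\sum_i\psi_i$ is convex and $0\in\partial\psi(0)$. Then
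\begin{equation}\label{eq:ZF}
    \ip q{Mu}\ge\ip qu\ge0 .
\end{equation}
Indeed, if we normalize $\psi_i(0)=0$, the values $\psi_i(u_i^k)$ are summable, and the inequalities $\ip{q_i^k}{u_i^k-u_i^{k+j}}\ge\psi_i(u_i^k)-\psi_i(u_i^{k+j})$ can be summed over $k$.

The main point is that an exponential moving average of the iterates can replace the solution in \eqref{eq:ZF}. For $0<\theta\le1$, define the filter that subtracts this average:
\[
    \Lambda:=\frac{1-z^{-1}}{1-\theta z^{-1}}=1-(1-\theta)\sum_{j\ge1}\theta^{j-1}z^{-j}.
\]
For $\theta=1$ it is the identity. Fix $\theta_0\in(0,1)$ with $\sum_jc_{ij}(\theta_0^{-|j|}-1)\le1$ for every $i$.

\begin{lemma}\label{lem:moving}
Let $\theta_0\le\theta<1$ and $q^k\in\partial\varphi(v^k)$ for $k\in\mathbb Z$. Suppose that $(v^k,q^k)$ is constant for $k<0$, and is a constant plus a square-summable sequence for $k\ge0$. Then $\ip{\Lambda q}{M\Lambda v}\ge0$.
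\end{lemma}

\begin{proof}
We have $\theta\Lambda^*\Lambda=1-\pi$, where $\pi(z)=\sum_l\pi_lz^l$ and $\pi_l=\frac{1-\theta}{1+\theta}\theta^{|l|}$. The coefficients of $\pi M_i$ are
\[
    \pi_l+\sum_jc_{ij}(\pi_l-\pi_{l-j})\ge\pi_l\Bigl(1-\sum_jc_{ij}(\theta^{-|j|}-1)\Bigr)\ge0 .
\]
Since $1-\pi$ has a double zero at $z=1$, it follows that
\[
    (1-\pi)M_i=\sum_{j\ne0}\tilde c_{ij}(1-z^j),\qquad \tilde c_{ij}\ge0,\qquad \sum_jj\,\tilde c_{ij}=0,
\]
with geometrically decaying $\tilde c_{ij}$. We sum by parts, which is allowed because $q$ is bounded and $\Delta q,\Delta v\in\ell^2$. This gives
\[
    \theta\ip{\Lambda q}{M\Lambda v}=\lim_{n\to\infty}\sum_{i,j}\tilde c_{ij}\sum_{|k|\le n}\ip{q_i^k}{v_i^k-v_i^{k+j}} .
\]
The inner sum is at least $\sum_{|k|\le n}[\varphi_i(v_i^k)-\varphi_i(v_i^{k+j})]$. Since $q$ is bounded and $v^k$ converges, $\varphi_i(v_i^k)$ has finite limits $\ell_i^\pm$ as $k\to\pm\infty$. The last sum is thus $O(|j|)$ uniformly in $n$, and tends to $j(\ell_i^--\ell_i^+)$. Dominated convergence and $\sum_jj\tilde c_{ij}=0$ finish the proof.
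\end{proof}

To apply these inequalities to a finite part of a run, we continue it by a regularized iteration.

\begin{lemma}\label{lem:reg}
Fix $\delta>0$ and a point $v_c$. Replace the first relation in \eqref{eq:method} by
\[
    q^k=Uw^k-Dv^k-\delta(v^k-v_c)\in\partial\varphi(v^k).
\]
Then $(v^k,q^k)_{k\ge0}$ is a constant plus a square-summable sequence. The limit of $v^k$ is the zero of $\calT+\delta(\cdot-v_c)$.
\end{lemma}

\begin{proof}
This strongly monotone operator has a zero. After subtracting the corresponding fixed point, the iteration reads
\begin{equation}\label{eq:loop}
    (d-Gu-\delta u)^k\in\partial\psi(u^k),\qquad 0\in\partial\psi(0),
\end{equation}
where $u,d$ vanish for $k<0$ and $d\in\ell^2$. Keep $\psi$ fixed. By (M1), for every $\delta>0$ and every input $d$, \eqref{eq:loop} has a unique solution, which depends causally on $d$. Call $\delta$ good if $d\in\ell^2$ implies $u\in\ell^2$.

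Monotonicity gives $\delta\norm{u^k}\le\norm{(d-Gu)^k}$, so every $\delta>\norm G$ is good. If $\delta$ is good, \eqref{eq:parseval} and \eqref{eq:ZF} give $\delta\norm u\le\norm M\norm d$. By causality, the same bound holds for norms truncated at any time. A solution for $\delta'$ is a solution for $\delta$ with input $d+(\delta-\delta')u$. Hence $\delta'$ is good whenever $|\delta-\delta'|\le\delta/(2\norm M)$. Repeating this step shows that every $\delta>0$ is good.
\end{proof}

\begin{lemma}\label{lem:key}
Consider a run on any problem and any pair $q^\circ\in\partial\varphi(v^\circ)$. Put $r^\circ:=q^\circ+Jv^\circ$ and $w^\circ:=(I-F)^{-1}Bv^\circ$, and extend the run by $(v^k,q^k):=(v^\circ,q^\circ)$ for $k<0$. For $\theta_0\le\theta<1$, the sequence $u:=\Lambda(v-v^\circ)$ satisfies
\begin{equation}\label{eq:key}
    \sup_k\norm{u^k}^2+\norm{\Delta u}^2+\norm{u_3}^2
    \le C\Bigl(\norm{w^0-w^\circ}+\frac{\norm{r^\circ}}{1-\theta}\Bigr)^2,
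\end{equation}
with $C$ independent of $\theta$. If $r^\circ=0$, this also holds for $\theta=1$, with right-hand side $C\norm{w^0-w^\circ}^2$ and with $\sum_k\ip{q^k-q^\circ}{v^k-v^\circ}$ added on the left.
\end{lemma}

\begin{proof}
Fix $K\ge0$. For $k>K$, switch to the iteration of Lemma~\ref{lem:reg} with
\[
    \delta:=\varepsilon/(1+c_0^2),\qquad v_c:=v^K-\theta u^K .
\]
Denote the modified sequences by $\hat v,\hat q,\hat u$. They agree with $v,q,u$ up to time $K$. Lemma~\ref{lem:reg} gives $\hat u\in\ell^2$; for $\theta=1$, note that $v_c=v^\circ$ is the limit of $\hat v^k$. By (M3),
\[
    \hat q-q^\circ=d-G(\hat v-v^\circ)-\delta\one_{>K}(\hat v-v_c),\qquad
    d^k:=\one_{k\ge0}\bigl[UF^k(w^0-w^\circ)-r^\circ\bigr].
\]
The recursion $\hat u^k=\theta\hat u^{k-1}+\Delta\hat v^k$ and the choice of $v_c$ give $\Lambda[\one_{>K}(\hat v-v_c)]=\one_{>K}\hat u$. Therefore
\[
    \Lambda(\hat q-q^\circ)=\Lambda d-G\hat u-\delta\one_{>K}\hat u .
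\]
Put $\Gamma:=\ip{\Lambda(\hat q-q^\circ)}{M\hat u}$. For $\theta<1$, Lemma~\ref{lem:moving} gives $\Gamma\ge0$. For $\theta=1$, \eqref{eq:ZF} gives $\Gamma\ge\sum_{k\le K}\ip{q^k-q^\circ}{v^k-v^\circ}\ge0$. By \eqref{eq:parseval},
\[
    \ip{\one_{>K}\hat u}{M\hat u}\ge\tfrac12\norm{\one_{>K}\hat u}^2-\tfrac12c_0^2\norm{\Delta\hat u}^2,
\]
and hence
\begin{equation}\label{eq:switch}
    \Gamma+\frac\varepsilon2\norm{\Delta\hat u}^2+\varepsilon\norm{\hat u_3}^2+\frac\delta2\norm{\one_{>K}\hat u}^2
    \le\ip{\Lambda d}{M\hat u}\le C\norm{\Lambda d}_1\norm{\hat u}_\infty .
\end{equation}
Since $\hat u^K=\hat u^{K+1}-\Delta\hat u^{K+1}$, we obtain $\sup_{k\ge K}\norm{\hat u^k}^2\le C_2\norm{\Lambda d}_1\norm{\hat u}_\infty$ for a constant $C_2$. Thus
\[
    \norm{\hat u}_\infty\le\max\Bigl\{\sup_{k<K}\norm{u^k},\ C_2\norm{\Lambda d}_1\Bigr\}.
\]
Induction on $K$ gives $\norm{\hat u}_\infty\le C_2\norm{\Lambda d}_1$ for every $K$. Finally, the kernel of $\Lambda$ has $\ell^1$ norm at most $2$, and $\Lambda$ maps $\one_{k\ge0}$ to $\theta^k\one_{k\ge0}$. So $\norm{\Lambda d}_1\le C\norm{w^0-w^\circ}+\norm{r^\circ}/(1-\theta)$, without the last term if $r^\circ=0$. Insert these bounds in \eqref{eq:switch} and let $K\to\infty$.
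\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Bounds on the outputs pass to the state through (M2) and
\begin{equation}\label{eq:steps}
    w^{k+1}-w^k=F^k(w^1-w^0)+\sum_{j=1}^kF^{k-j}B\,\Delta v^j .
\end{equation}

(a) Apply Lemma~\ref{lem:key} with $\theta=\theta_0$ and $(v^\circ,q^\circ)=(v^0,q^0)$. Then $w^0-w^\circ=(I-F)^{-1}(w^0-w^1)$ and $r^\circ=r^0$. Since $\Delta v^k=u^k-\theta u^{k-1}$,
\begin{equation}\label{eq:second}
    \sup_k\norm{\Delta v^k}^2+\sum_k\norm{\Delta^2v^k}^2\le C\norm{w^1-w^0}^2 .
\end{equation}
With \eqref{eq:steps}, this is (a) for $l=0$. For general $l$, restart the run at time $l$.

(b) Lemma~\ref{lem:key} with $\theta=1$ and $(v^\circ,q^\circ)=(v^\star,q^\star)$ gives the first bound. By \eqref{eq:residual} and (a),
\[
    (K+1)\norm{r^K}^2\le C\sum_{K/2\le l\le K}\norm{w^{l+1}-w^l}^2 .
\]
The right-hand side is at most $CR^2$ and tends to zero.

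(c) With bars denoting averages over $0\le k<N$, we have $\norm{\bar r}\le CR/N$. Since $\ip{Jv}v=\norm p^2$, \eqref{eq:E} gives
\[
    \calE=\frac1N\sum_{k<N}\ip{q^k-q^\star}{v^k-v^\star}-\ip{\bar r}{\bar v-v^\star}+\norm{\bar p-p^\star}^2 .
\]
Each term is at most $CR^2/N$ by the case $\theta=1$ of Lemma~\ref{lem:key}. Apply Lemma~\ref{lem:gap}.

For asymptotic regularity, take any $q^\circ\in\partial\varphi(v^\circ)$ and $\theta\in[\theta_0,1)$. We have $u^k=\sum_{j\ge0}\theta^j\Delta v^{k-j}$, so \eqref{eq:second} implies $(1-\theta)u^k-\Delta v^k\to0$. Using \eqref{eq:key} and letting $\theta\to1$, we find $\limsup_k\norm{\Delta v^k}\le C\norm{r^\circ}$. If $0\in\overline{\ran}\,\calT$, then $\norm{r^\circ}$ can be made arbitrarily small, and \eqref{eq:steps} applies.

On a finite-dimensional quadratic problem, $T$ is linear. By (b) it is power bounded, and each eigenvalue $z\ne1$ satisfies $|1-z|^2\le C(1-|z|^2)$. For $1<\lambda<1+1/C$,
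\[
    |1+\lambda(z-1)|^2=1-\lambda(1-|z|^2)+\lambda(\lambda-1)|1-z|^2<1 .
\]
The eigenvalue $1$, if present, is semisimple. So the method tolerates over-relaxation.
\end{proof}

\subsection{Existence of a multiplier}

We prove Proposition~\ref{prop:multiplier} by separation. The difficulty is that \eqref{eq:freq} degenerates at $z=1$, so we first rescale there.

\subsubsection{Expansion at $z=1$}

Write $\zeta:=1-z^{-1}$ and $v=(e_1/\zeta,e_2/\zeta,e_3)$ with $e\in\C^3$, $|e|=1$. Define
\[
    P_1:=\sigma\bar e_1e_2,\qquad P_2:=\bar e_1e_3,\qquad P_3:=S_{11}|e_1|^2-S_{22}|e_2|^2,
\]
where $S=S(\sigma)$. Let $z\to1$ along the curve $1/\bar\zeta=\gamma+\ii t$, with $\gamma\in\R$ fixed and $|t|\to\infty$. The unit circle corresponds to $\gamma=1/2$. The expansion $G=J+\zeta S+\zeta^2S'+O(|\zeta|^3)$ has real coefficients, and $\zeta/\bar\zeta\to-1$. Uniformly in $\sigma$ and $e$, we obtain
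\begin{equation}\label{eq:expansion}
\begin{aligned}
    n_1&=|\zeta|^{-2}P_1+(\gamma+\ii t)\bigl[P_2+S_{11}|e_1|^2+S_{12}\bar e_1e_2\bigr]+Q_1+o(1),\\
    \bar n_2&=-|\zeta|^{-2}P_1+(\gamma-\ii t)\bigl[S_{21}\bar e_1e_2+S_{22}|e_2|^2\bigr]+Q_2+o(1),\\
    \bar n_3&=-(\gamma+\ii t)P_2+|e_3|^2+Q_3+o(1).
\end{aligned}
\end{equation}
Each $Q_i$ is a real linear combination of the products $\bar e_je_l$. It is continuous in $\sigma$, independent of $\gamma$, and zero when $e_1=e_2=0$.

We also have $S_{11}(0)>0$ and $S_{22}(0)>0$. To see this, suppose $S_{ii}(0)\le0$ for some $i\in\{1,2\}$. Take $X=Y=\R$, $A=0$, $\varphi_i=-S_{ii}(0)|\cdot|$, and the other two functions equal to $\iota_{\{0\}}$. The drift solution \eqref{eq:drift} along the $i$th unit vector is then a run on a solvable problem, contrary to asymptotic regularity.

\subsubsection{Consequences of over-relaxation}

Let $\gamma>1-\lambda/2$, which is equivalent to $|1+\lambda(z-1)|>1$. We claim that, for large $|t|$,
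\begin{equation}\label{eq:ray}
    \operatorname{conv}\{(n_1,n_2,n_3):|\sigma|\le1,\ |e|=1\}
    \quad\text{does not meet}\quad\{(0,-\rho,0):\rho\ge0\}.
\end{equation}
Otherwise a finite convex combination gives $X=Y=\C^d$, regarded as real spaces, a real diagonal $A$, and $v\ne0$, such that $q:=-G(z)v$ satisfies $v_1^*q_1=v_3^*q_3=0$ and $v_2^*q_2=\rho$. Put $\varphi_i:=\iota_{\C v_i}$ when $v_i^*q_i=0$, and $\varphi_2(y):=|q_2^*y|^2/(2\rho)$ when $\rho>0$. This problem is quadratic, and $cq\in\partial\varphi(cv)$ for all $c\in\C$. Hence $T(cw)=zcw$ for $w:=(zI-F)^{-1}Bv$. Also $w\ne0$, because the zero state has output zero. The over-relaxed orbit of $w$ is unbounded, which proves \eqref{eq:ray}.

We use \eqref{eq:ray} twice. First, apply the invertible real-linear change of coordinates to
\[
    \Bigl(|\zeta|^2n_1,\ \zeta\bar n_3,\ \frac{n_1+\bar n_2+\bar n_3}{\ii t}\Bigr)
    \longrightarrow\bigl(P_1,\ P_2,\ P_3+(S_{12}-S_{21})\bar e_1e_2\bigr).
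\]
Separate the convex hull from the origin by a functional of unit norm, and pass to a subsequential limit. This gives a nonzero $(t_1,t_2,t_3)\in\C^3$ with
\begin{equation}\label{eq:sep1}
    \re\bigl[t_1P_1+t_2P_2+t_3\bigl(P_3+(S_{12}-S_{21})\bar e_1e_2\bigr)\bigr]\ge0
    \quad\text{for all }\sigma,e .
\end{equation}
The diagonal entries at $\sigma=0$ force $\re t_3=0$. A nonnegative Hermitian form with zero diagonal vanishes, so $t_2=0$ and $t_1\sigma+t_3(S_{12}-S_{21})\equiv0$. Thus $t_3\ne0$, and
\[
    S_{12}(\sigma)-S_{21}(\sigma)=\kappa\sigma\qquad\text{for a constant }\kappa\in\R .
\]
Now \eqref{eq:expansion} gives
\begin{equation}\label{eq:Z}
    Z:=(1-\kappa\zeta)n_1+\bar n_2+\bar n_3=\ii tP_3+\gamma H+Q+o(1),
\end{equation}
where
\[
    H:=S_{11}|e_1|^2+S_{22}|e_2|^2+2S_{21}\bar e_1e_2 .
\]
The form $Q$ has real coefficients, is independent of $\gamma$, and equals $|e_3|^2$ when $e_1=e_2=0$.

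Second, use the coordinates $(|\zeta|^2n_1,\ \zeta\bar n_3,\ t^{-1}\operatorname{Im}Z,\ \re Z)$, in which the ray becomes $\{(0,0,0,-\rho)\}$. Separating the hull from the ray and passing to a limit gives a nonzero vector with $t_1,t_2\in\C$, $t_3\in\R$, and $t_0\ge0$, such that
\begin{equation}\label{eq:sep2}
    \re\bigl[t_0(\gamma H+Q)+t_1P_1+t_2P_2+t_3P_3\bigr]\ge0\quad\text{for all }\sigma,e .
\end{equation}
If $t_0=0$, the argument after \eqref{eq:sep1} makes all coefficients zero. So we can take $t_0=1$. Averaging \eqref{eq:sep2} at $e$ and $\bar e$, we can take $t_1,t_2$ real. These coefficients may depend on $\gamma$.

\subsubsection{A separating measure}

For a multiplier, put $m_i:=\sum_jjc_{ij}$. On the unit circle, $M_i=a-m_i\zeta+O(|\zeta|^2)$ and $\bar M_i=a+m_i\zeta+O(|\zeta|^2)$. By the definition of $Z$,
\[
    \Pi_M=\re\bigl[M_2Z+(\bar M_1-M_2+\kappa\zeta M_2)n_1+(M_3-M_2)\bar n_3\bigr].
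\]
Call $M$ \emph{balanced} if $m_1+m_2+\kappa a=0$. The coefficient of $n_1$ is then $-c_M\zeta^2+O(|\zeta|^3)$ with $c_M$ real. By \eqref{eq:expansion} and \eqref{eq:Z}, $\Pi_M$ extends continuously to the compact set
\[
    \Omega:=\{(z,\sigma,e):|z|=1,\ |\sigma|\le1,\ |e|=1\},
\]
and at $z=1$ it equals
\begin{equation}\label{eq:atone}
    \re\bigl[a(\tfrac12H+Q)+c_MP_1+(m_2-m_3)P_2+m_2P_3\bigr].
\end{equation}
Balanced multipliers form a convex cone. It contains an element with $a=1$, namely
\[
    M^0:=\operatorname{diag}\bigl(1+|\kappa|(1-z^{-\operatorname{sign}\kappa}),\ 1,\ 1\bigr).
\]
If $\Pi_M>0$ on $\Omega$ for some balanced $M$, then adding a small multiple of $M^0$ and normalizing gives \eqref{eq:freq}. Otherwise, the Hahn--Banach and Riesz theorems give a probability measure $\mu$ on $\Omega$ with
\begin{equation}\label{eq:mu}
    \int_\Omega\Pi_M\,d\mu\le0\qquad\text{for every balanced }M .
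\end{equation}
We show that no such measure exists.

Let $\Omega_0:=\Omega\cap\{z=1\}$ and $\Omega_1:=\Omega\setminus\Omega_0$. For $i\in\{1,2\}$, take the multiplier whose only nonzero block is $M_i=|1-z^j|^2/j^2$. Then $\Pi_M$ is bounded uniformly in $j$ and tends to zero on $\Omega_1$ as $j\to\infty$. On $\Omega_0$ it equals $\re P_1$ for $i=1$ and $-\re P_1$ for $i=2$. Hence
\begin{equation}\label{eq:P1}
    \int_{\Omega_0}\re P_1\,d\mu=0 .
\end{equation}

\subsubsection{The measure has no mass away from $z=1$}

Take $X=Y=L^2(\Omega_1,\mu;\C)$, regarded as a real Hilbert space, and let $A$ be multiplication by $\sigma$. With $v=(e_1/\zeta,e_2/\zeta,e_3)$, define
\[
    v^k:=(z^k-1)v,\qquad
    w^k:=\bigl[z^k(zI-F)^{-1}-(I-F)^{-1}\bigr]Bv,\qquad
    q^k:=\bigl[J-z^kG(z)\bigr]v .
\]
Each is a bounded function, because the factor in front of $v$ vanishes at $z=1$. They satisfy the linear equations in \eqref{eq:method}. For a cycle of indices $k_0,\dots,k_d=k_0$, the terms containing $J$ cancel, and
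\[
    \sum_{l<d}\ip{q_i^{k_l}}{v_i^{k_{l+1}}-v_i^{k_l}}=\int_{\Omega_1}\Pi_M\,d\mu,
    \qquad M_i:=\sum_{l<d}\bigl(1-z^{k_{l+1}-k_l}\bigr),
\]
where the other blocks of $M$ are zero. This multiplier has $a=0$ and $m_1=m_2=m_3=0$. By \eqref{eq:atone}--\eqref{eq:P1}, the integral is nonpositive. Each set $\{(v_i^k,q_i^k)\}_k$ is therefore cyclically monotone, so the sequence is a run on some problem.

Its residuals are $r^k=z^kr^0$. Their Ces\`aro means tend to zero by dominated convergence, since $z\ne1$ on $\Omega_1$. As $\overline{\ran}\,\calT$ is convex, it contains zero. Asymptotic regularity now gives $v^{k+1}-v^k\to0$. But
\[
    \norm{v^{k+1}-v^k}^2=\int_{\Omega_1}\bigl(|e_1|^2+|e_2|^2+|\zeta|^2|e_3|^2\bigr)\,d\mu
\]
for all $k$, and the integrand is positive. Hence $\mu(\Omega_1)=0$.

\subsubsection{The measure has no mass at $z=1$}

Apply \eqref{eq:atone}--\eqref{eq:P1} successively to $\operatorname{diag}(0,0,1-z^{\pm1})$, to $\operatorname{diag}(1-z^{\mp1},1-z^{\pm1},0)$, and to $M^0$. This gives
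\[
    \int\re P_1\,d\mu=\int\re P_2\,d\mu=\int P_3\,d\mu=0,\qquad
    \int\re(\tfrac12H+Q)\,d\mu\le0 .
\]
By \eqref{eq:sep2}, the affine function $\gamma\mapsto\int\re(\gamma H+Q)\,d\mu$ is nonnegative for $\gamma>1-\lambda/2$. This range contains $1/2$ in its interior, so the function vanishes identically. Thus $\int\re H\,d\mu=\int\re Q\,d\mu=0$.

Now take $X=Y=L^2(\Omega_0,\mu;\C)$ with $A$ as before, and let $v':=(e_1,e_2,0)$. For $i=1,2$, we have $\ip{v_i'}{(Jv')_i}=\pm\int\re P_1\,d\mu=0$. Moreover,
\[
    \ip{v_1'}{(Sv')_1}=\int\re\Bigl(\frac{H+P_3}2+\kappa P_1\Bigr)d\mu=0,\qquad
    \ip{v_2'}{(Sv')_2}=\int\re\frac{H-P_3}2\,d\mu=0 .
\]
The drift solution \eqref{eq:drift} is therefore a run on the solvable problem with $\varphi_i=\iota_{\R v_i'}$. Asymptotic regularity forces $e_1=e_2=0$ almost everywhere. In the class $f\equiv0$, this contradicts $|e|=1$. In the full class it gives $\int\re Q\,d\mu=1$, again a contradiction. This proves Proposition~\ref{prop:multiplier} and Theorem~\ref{thm:last}. \qed

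\section{Algorithm-specific verification}\label{sec:verification}

Condat--V\~u and AFBA/PDDY have the form \eqref{eq:method} with $w^{k+1}=(x^k,s^k)$. PD3O has it with $w^{k+1}=(x^k-\tau p^k-\tau A^\top s^k,\ s^k)$, and PAPC is PD3O on the class $g\equiv0$. In each case $F=0$, and (M3) follows by substituting a constant sequence. Relaxation with a parameter $\lambda\in(0,2)$ gives $F=(1-\lambda)I$, and constant inertia gives a nilpotent $F$. Theorem~\ref{thm:gap} thus applies to all these methods, at all parameters for which they are stable. In particular, any enlargement of the convergence region of PD3O, as asked for in~\cite{DY}, carries the gap rate with it.

For last-iterate rates, Proposition~\ref{prop:rates} reduces the work to checking that $\Pi_M$ is positive definite in $e$ for all $|z|=1$ and $|\sigma|\le1$. Put $\alpha:=\tau/2$, $\beta:=\tau\eta$, and $\nu:=|1-z|^2\in[0,4]$. Before normalization, the first two quantities are $\tau L/2$ and $\tau\eta\norm A^2$.

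\begin{corollary}\label{cor:algorithms}
Conclusions \textup{(a)--(c)} of Theorem~\ref{thm:last} hold in the regions of Table~\ref{tab:regions}.
\end{corollary}

\begin{table}[h]
\centering
\caption{Regions for Corollary~\ref{cor:algorithms}, with extrapolation parameter $\vartheta$. The regions are due to the cited papers; the corollary adds the last-iterate bounds.}
\label{tab:regions}
\medskip
\begin{tabular}{lll}
\toprule
Algorithm & Condition & Source\\
\midrule
AFBA/PDDY & $\alpha<1,\ \beta<\dfrac{4\alpha-3+\sqrt{9-8\alpha}}{2\alpha}$ & \cite{DY}\\[3mm]
Chambolle--Pock, $\vartheta>1/2$ & $\beta<\dfrac4{1+2\vartheta}$ & \cite{BUG}\\[3mm]
Chambolle--Pock, $0<\vartheta\le1/2$ & $\beta<\dfrac{4\vartheta(2-\vartheta)}{1-2\vartheta+9\vartheta^2-4\vartheta^3}$ & \cite{Upadhyaya}\\
\bottomrule
\end{tabular}
\end{table}

The computations below use $\zeta+\bar\zeta=\nu$ and $\zeta^2=-\nu z^{-1}$.

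\subsection{Verification for AFBA/PDDY}

The iteration is
\begin{gather*}
    s^k=\prox_{\eta h^*}(s^{k-1}+\eta Ax^{k-1}),\qquad
    y^k=x^{k-1}-\tau A^\top(s^k-s^{k-1}),\\
    p^k=\nabla f(y^k),\qquad
    x^k=\prox_{\tau g}(y^k-\tau A^\top s^k-\tau p^k).
\end{gather*}
Its transfer function is
\[
    G=\begin{pmatrix}\zeta/\tau&\sigma(1+\zeta)&1\\-\sigma z^{-1}&\zeta/\eta&0\\-z^{-1}&\tau\sigma\zeta&1\end{pmatrix}.
\]
Let $c>0$ solve $c(1+2c)=1-\alpha$, and take $M=\operatorname{diag}(1,1+c\nu,1)$. This encodes monotonicity between consecutive dual iterates, as used in~\cite{YanLi,DY}. Then
\[
    \Pi_M=\frac{|e_1|^2}{2\tau}+\frac{(1+c\nu)|e_2|^2}{2\eta}+|e_3|^2
    +\re\bigl[\sigma(1-cz)\bar e_1e_2+\bar e_3(e_1+\tau\sigma e_2)\bigr].
\]
Minimizing over $e_3$ and then over $e_1$ shows that this form is positive definite if
\[
    1+c\nu>\beta\sigma^2\Bigl(1+c\nu-2c+\frac c{1+2c}\Bigr).
\]
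The worst case is $\nu=4$ and $\sigma^2=1$, where the condition reads $\beta<(1+2c)/(1+c)$. Substituting $c=(\sqrt{9-8\alpha}-1)/4$ gives the first row of the table.

\subsection{Verification for Chambolle--Pock}

Here $f\equiv0$, and
\[
    x^k=\prox_{\tau g}(x^{k-1}-\tau A^\top s^{k-1}),\qquad
    s^k=\prox_{\eta h^*}\bigl(s^{k-1}+\eta A(x^k+\vartheta\Delta x^k)\bigr),
\]
so
\[
    G=\begin{pmatrix}\zeta/\tau&\sigma z^{-1}\\-\sigma(1+\vartheta\zeta)&\zeta/\eta\end{pmatrix}.
\]
For $\vartheta>1/2$, take $M_1=1+(\vartheta-\frac12)(1-z^{-1})+\frac12(1-z)$ and $M_2=1$. Then
\[
    \Pi_M=\frac{2\vartheta-1+\nu/2}{2\tau}|e_1|^2+\frac{|e_2|^2}{2\eta}
    -\sigma\re\bigl[(\vartheta-\tfrac12z^{-1})\bar e_1e_2\bigr].
\]
This is positive definite if $\beta[(\vartheta-\frac12)^2+\vartheta\nu/2]<2\vartheta-1+\nu/2$. The inequality is affine in $\nu$, and it holds at $\nu=0$ and $\nu=4$ when $\beta<4/(1+2\vartheta)$.

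For $0<\vartheta\le1/2$, put $c:=(1-\vartheta)/2$ and $M_1=M_2=1+c(1-z)$; these are the weights used in~\cite{Upadhyaya}. Then
\[
    \Pi_M=\frac{\vartheta+c\nu}2\Bigl(\frac{|e_1|^2}\tau+\frac{|e_2|^2}\eta\Bigr)-\sigma\re[\omega\bar e_1e_2],
    \qquad \omega:=1-c-cz^{-1}-c\vartheta z .
\]
Since $4(\vartheta+c\nu)=\vartheta(4-\nu)+(2-\vartheta)\nu$, the arithmetic-geometric mean inequality gives
\[
    \frac{|\omega|^2}{(\vartheta+c\nu)^2}
    =(1-c)^2+\frac{c^4\nu(4-\nu)}{(\vartheta+c\nu)^2}
    \le(1-c)^2+\frac{4c^4}{\vartheta(2-\vartheta)}
    =\frac{1-2\vartheta+9\vartheta^2-4\vartheta^3}{4\vartheta(2-\vartheta)} .
\]
The form is positive definite when $\beta$ times this bound is less than one. This proves Corollary~\ref{cor:algorithms}.

\section{A counterexample without over-relaxation}\label{sec:counterexample}

We show that stability and asymptotic regularity together do not imply the last-iterate rate. Let $f\equiv0$, $v=(x,s)$, and $\tau\eta<1$, and put
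\[
    \calM:=\begin{pmatrix}\tau^{-1}I&-A^\top\\-A&\eta^{-1}I\end{pmatrix}\succ0 .
\]
Consider Chambolle--Pock with inertia $1/3$, the endpoint of the range in~\cite{AA}:
\[
    v^k=(I+\calM^{-1}\calT)^{-1}\bigl(\tfrac43v^{k-1}-\tfrac13v^{k-2}\bigr),\qquad w^k=(v^{k-1},v^{k-2}).
\]

Let $a,b,c$ be the differences of two runs at times $k,k-1,k-2$. In the inner product of $\calM$, monotonicity and the $G$-stability identity for the two-step backward differentiation formula~\cite{Dahlquist} give
\begin{equation}\label{eq:bdf}
    0\ge2\ip{3a-4b+c}a=\norm a^2+\norm{2a-b}^2-\norm b^2-\norm{2b-c}^2+\norm{a-2b+c}^2 .
\end{equation}
Thus $T$ is nonexpansive for the norm $|(a,b)|^2:=\norm a^2+\norm{2a-b}^2$. The method is stable, and Theorem~\ref{thm:gap} applies.

The method is also asymptotically regular. Applying \eqref{eq:bdf} to a run and its shift shows that $\Delta v^k$ is bounded and $\Delta^3v^k\to0$. These two facts imply $\Delta^2v^k\to0$. Let $\ell:=\lim_k|w^{k+1}-w^k|$. For every $j\ge1$ and every state $w$,
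\[
    j\ell=\lim_k|w^{k+j}-w^k|\le|w^j-w^0|\le2|w^0-w|+j|Tw-w| .
\]
Hence $\ell\le|Tw-w|$. For $r\in\calT v$, the state $w=(y,y)$ with $y=v+\calM^{-1}r$ has $Tw=(v,y)$. So $\ell\le C\norm r$, and $\ell=0$ if $0\in\overline{\ran}\,\calT$.

Now take $X=Y=\R$, $g=h^*=0$, and a small $A=\sigma>0$. The matrix $\calM^{-1}J$ has an eigenvalue $\ii\omega$ with $\omega=O(\sigma)$; let $v$ be a unit eigenvector. The sequence $v^k=z^kv$ solves the iteration when $2\zeta+\zeta^2=-3\ii\omega$, and this equation has a root $\zeta=O(\sigma)$. Since $J$ is skew, \eqref{eq:bdf} holds with equality, which gives $1-|z|^2=O(\sigma^4)$.

Choose $\sigma=K^{-1/4}$ with $K$ large. Then $|z|^K$ is bounded away from zero, and $\norm{Jv^K}=\sigma|z|^K$. The real or the imaginary part of this sequence is therefore a run with $R\le C$ and
\[
    \operatorname{dist}(0,\calT v^K)\ge C^{-1}K^{-1/4}.
\]
So conclusion (b) of Theorem~\ref{thm:last} fails for this method.

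\section{Conclusion}\label{sec:conclusion}

For the splitting methods of Definition~\ref{def:method}, the $O(1/K)$ ergodic gap rate needs no stepsize condition of its own: it follows from boundedness of the iterates on all solvable problems. Asymptotic regularity and a margin in the relaxation parameter give, in addition, the last-iterate rate known for averaged maps.

Three questions remain open. We do not know whether stability alone removes the logarithm for uniform averages in Corollary~\ref{cor:weights}. We do not know whether asymptotic regularity on solvable problems is enough in Theorem~\ref{thm:last}; our proof uses a problem that may have only approximate solutions. Finally, methods that call the same proximal map twice per iteration, such as the three-function primal-dual fixed-point method, lie outside the class studied here.

\end{document}
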